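\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bsn}{{\boldsymbol{n}}}
\newcommand{\bsN}{{\boldsymbol{N}}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hKPZ}{\mathcal{H}^{\mathrm{KPZ}}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the multi-time distributions of the narrow wedge KPZ fixed point: a sharp lower bound for Fredholm determinant formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

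\begin{document}
\maketitle

\begin{abstract}
At equal times, Liu's multipoint formula for the narrow wedge KPZ fixed point reduces to a single Fredholm determinant. We show that this does not extend to distinct times. For any $m\ge2$ space-time points with distinct times, the joint distribution function satisfies no algebraic partial differential equation in the $m$ heights. Consequently, for $m\ge3$ it is not the Fredholm determinant of a fixed smooth, rapidly decaying matrix kernel on half-lines whose endpoints are affine in the heights, nor a finite expression in such determinants. At almost every point, the smallest matrix size that reproduces its Taylor polynomial of degree $d$ is of exact order $d^{(m-2)/2}$. For $m=2$, a $2\times2$ kernel gives the distribution function on any bounded set, but no kernel with the differential structure of the extended Airy kernel does.
\end{abstract}

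\section{Introduction}

Let $\hKPZ(\alpha,\tau)$ be the KPZ fixed point of \cite{MQR}, started from the narrow wedge at the origin. Fix $m$ points $(\alpha_i,\tau_i)\in\RR\times\RR_+$, and consider the function
\begin{equation}
\Phi(\beta)=\mathbb P\left(\bigcap_{i=1}^m\left\{\hKPZ(\alpha_i,\tau_i)\le\beta_i\right\}\right),\qquad \beta\in\RR^m.
\end{equation}
When all $\tau_i=1$, this is a finite-dimensional distribution of the parabolic Airy process \cite{PS}, and
\begin{equation}
\label{eq:Airy}
\Phi(\beta)=\det\left(\rI-\chi K_{\Ai}^{\mathrm{ext}}\chi\right)_{L^2(\{1,\ldots,m\}\times\RR)},\qquad \chi(j,x)=\mathbf 1_{x>\beta_j+\alpha_j^2}.
\end{equation}
Here $K_{\Ai}^{\mathrm{ext}}(j,x;k,y)$ is the integral of $e^{-z(\alpha_j-\alpha_k)}\Ai(x+z)\Ai(y+z)$ over $z>0$ if $\alpha_j\ge\alpha_k$, and minus its integral over $z<0$ otherwise. This function obeys several integrable differential equations \cite{TW03,AvM,QR}.

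For distinct times, the formulas of \cite{JR,Liu} express $\Phi$ as an $(m-1)$-fold contour integral of a Fredholm determinant. Liu and Ortiz \cite{LO} evaluated these integrals at equal times and recovered \eqref{eq:Airy}. Related reductions for other initial conditions and for discrete models appear in \cite{LL,LT}. At distinct times, the kernel of \cite{JR} was simplified in \cite{Rahman}, with all $m-1$ integrals retained. Differential equations were found in \cite{BPS} for the determinant under the integral sign, rather than for $\Phi$.

The question behind this paper is whether some other evaluation could remove the integrals when the times differ. We are not aware of an earlier result that excludes it.

\bigskip

We first specify the formulas under consideration. Some restriction is necessary, since every function is the determinant of a rank one operator that depends on $\beta$.

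\begin{defn}
A complex kernel $K$ on $\{1,\ldots,r\}\times\RR$ is \emph{regular} if it is smooth and if, for every real $L$, it and all its derivatives decay faster than any power on $[L,\infty)^2$. A \emph{gap determinant of size $r$} is a function
\begin{equation}
G(\beta)=\det(\rI-\chi K\chi)_{L^2(\{1,\ldots,r\}\times\RR)},\qquad \chi(j,x)=\mathbf 1_{x>h_j(\beta)},
\end{equation}
where $K$ is regular and independent of $\beta$, and $h_1,\ldots,h_r:\RR^m\to\RR$ are affine. It is of \emph{Airy type} if there are constants $c_j$ such that the kernel
\begin{equation}
(\mathfrak dK)(j,x;k,y)=(\partial_x+\partial_y+c_j-c_k)K(j,x;k,y)
\end{equation}
has finite rank.
\end{defn}

The kernel may depend on the $\alpha_i$ and $\tau_i$ in any way, and no positivity or symmetry is assumed. The determinant \eqref{eq:Airy} has size $m$ and is of Airy type: with $c_j=-\alpha_j$ we have $\mathfrak dK_{\Ai}^{\mathrm{ext}}=-\Ai(x)\Ai(y)$.

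\begin{thm}
\label{thm:PDE}
Let $m\ge2$, $0<\tau_1<\cdots<\tau_m$ and $\alpha_1,\ldots,\alpha_m\in\RR$. No nonzero complex polynomial in $\beta$ and finitely many derivatives $\partial_\beta^\mu\Phi$, $\mu\in\ZZ_{\ge0}^m$, vanishes on a nonempty open subset of $\RR^m$.
\end{thm}

This yields a lower bound on the size of the kernel, which is matched by a construction.

\begin{thm}
\label{thm:size}
Under the assumptions of Theorem \ref{thm:PDE}, let $r(d)$ be the least size of a gap determinant with the same Taylor polynomial of degree $d$ as $\Phi$ at $\beta^0$. For almost every $\beta^0\in\RR^m$ and all $d\ge1$,
\begin{equation}
\frac{d^{(m-2)/2}}{\sqrt{(m+2)\,m!}}\le r(d)\le 2(m-1)\left\lceil\sqrt{d+1}\,\right\rceil^{m-2}.
\end{equation}
In particular, if $m\ge3$, then $\Phi$ is not a gap determinant on any nonempty open set. If $m=2$, then on each bounded set $\Phi$ equals a gap determinant of size $2$.
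\end{thm}

The upper bound holds for every smooth function. Thus, up to a constant depending on $m$, the multi-time distribution needs kernels as large as any function does, whereas size $m$ suffices at equal times.

Using several determinants does not help. By a \emph{finite expression} in given functions we mean a function obtained from them, the coordinates $\beta_i$ and constants by finitely many additions, multiplications, partial differentiations in $\beta$, and compositions with holomorphic functions of one variable. This allows quotients and square roots of nonvanishing determinants, and hence the corresponding Fredholm Pfaffians.

\begin{thm}
\label{thm:finite}
Under the assumptions of Theorem \ref{thm:PDE}, the following hold on every nonempty open set.
\begin{enumerate}[(i)]
\item $\Phi$ is not a finite expression in gap determinants of Airy type.
\item If $m\ge3$, then $\Phi$ is not a finite expression in gap determinants.
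\end{enumerate}
\end{thm}

If some times coincide but at least three distinct times occur, then sending all but three heights to $+\infty$ shows that \eqref{eq:Airy} cannot hold on all of $\RR^m$ with any regular kernel. We do not settle the case of general regular kernels for $m\ge3$ points on exactly two time levels. We also do not exclude differential equations that involve derivatives in the $\alpha_i$ or $\tau_i$.

\bigskip

The link between determinants and differential equations is the following lemma, which does not involve the KPZ fixed point. Counting Taylor coefficients in this way goes back to Hilbert and Ostrowski \cite{Ostrowski}, and the resolvent computation is of the kind used in \cite{TW94,TW03}. For $f$ smooth near $\beta^0$, let $t_f(d)$ be the transcendence degree over $\QQ$ of the field generated by the numbers $\partial^\mu f(\beta^0)$, $|\mu|\le d$.

\begin{lm}
\label{lm:count}
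If $G$ is a gap determinant of size $r$ and $G(\beta^0)\ne0$, then
\[
t_G(d)\le 1+rm+r^2d(d+1)/2.
\]
If in addition $G$ is of Airy type, then $t_G(d)=O(d)$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:count}]
Let $\chi_0$ and $h_j^0$ be the values of $\chi$ and $h_j$ at $\beta^0$. The kernel
\[
R=(\rI-K\chi_0)^{-1}K=K+K\chi_0(\rI-\chi_0K\chi_0)^{-1}\chi_0K
\]
is regular. Since $\rI-K\chi=(\rI-K\chi_0)(\rI+R(\chi_0-\chi))$, we have
\[
G(\beta)=G(\beta^0)\sum_{n\ge0}\frac1{n!}\sum_{j_1,\ldots,j_n}\int_{h^0_{j_1}}^{h_{j_1}(\beta)}\!\!\cdots\int_{h^0_{j_n}}^{h_{j_n}(\beta)}\det\left[R(j_k,x_k;j_l,x_l)\right]_{k,l=1}^n\rd x_n\cdots\rd x_1.
\]
The $n$-th term vanishes to order $n$ at $\beta^0$. Hence the derivatives of $G$ of order at most $d$ are polynomials over $\QQ$ in $G(\beta^0)$, the $rm$ slopes of the $h_j$, and the derivatives of $R(j,\cdot\,;k,\cdot)$ of order less than $d$ at $(h_j^0,h_k^0)$. This gives the first bound.

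Applying $\mathfrak d$ to $R=K+K\chi_0R$ and integrating by parts gives
\[
(\rI-K\chi_0)\,\mathfrak dR=\mathfrak dK+(\mathfrak dK)\chi_0R+\sum_{l=1}^rK(\cdot\,;l,h_l^0)R(l,h_l^0;\cdot).
\]
For Airy type, $\mathfrak dR$ is therefore a finite sum of products of smooth functions of one variable. We use $\partial_yR=\mathfrak dR-(\partial_x+c_j-c_k)R$ to eliminate all $y$-derivatives of $R$. Only the $c_j$, the pure $x$-derivatives of $R$, and the derivatives of those finitely many functions remain. These are $O(d)$ numbers.
\end{proof}

The rest of the paper is organized as follows. In Section \ref{sec:formula}, we show that a differential equation for $\Phi$ would pass to a formal sum of explicit contour integrals with binomial weights. In Section \ref{sec:reparam}, we show that the equation survives an infinite-dimensional family of changes of these weights. The input there is a computation of Casale and Weil \cite{CW} for the Painlev\'e II equation. In Section \ref{sec:proofs}, we show that these changes produce too many weights for any equation to hold, and we prove the three theorems.

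\section{Exponential terms of the multi-time formula}
\label{sec:formula}

From now on $m\ge2$ and $0<\tau_1<\cdots<\tau_m$. With $\tau_0=\alpha_0=\beta_0=0$, put
\[
s_i=\tau_i-\tau_{i-1},\quad a_i=\alpha_i-\alpha_{i-1},\quad b_i=\beta_i-\beta_{i-1},\quad F_i(w)=e^{-\frac13s_iw^3+a_iw^2+b_iw}.
\]
Until the end of Section \ref{sec:proofPDE}, the independent variables are $b=(b_1,\ldots,b_m)$, and $\partial^\mu$ refers to them. This linear change does not affect Theorem \ref{thm:PDE}.

\subsection{The formula of Liu}

For $c\in\CC$, let $W(c)=\{-c+te^{\pm7\pi\rmi/12}:t\ge0\}$. Both $W(c)$ and $-W(c)$ are oriented upwards, and integrals over them are taken against $\rd w/2\pi\rmi$.

For $\bsn\in\ZZ_{\ge0}^m$, write $|\bsn|=\sum n_i$ and $\bsn!=\prod n_i!$. Let $U^{(i)},V^{(i)}$ be vectors of $n_i$ variables each, which we call the variables of \emph{level $i$}, and let $U^{(m+1)},V^{(m+1)}$ be empty. With $\rC(U;V)=\det[1/(u_k-v_l)]$ and $\sqcup$ for concatenation, define
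\[
Q_\bsn=\rC(V^{(1)};U^{(1)})\prod_{i=1}^m\rC(U^{(i)}\sqcup V^{(i+1)};V^{(i)}\sqcup U^{(i+1)})\prod_{i=1}^m\prod_{l=1}^{n_i}\frac{F_i(u_l^{(i)})}{F_i(v_l^{(i)})}.
\]

\begin{thm}[\cite{Liu}, as stated in {\cite[Section 2.2]{LO}}]
Choose $0<c_{1-m}<\cdots<c_{m-1}$. Then $\Phi=\sum_\bsn\Phi_\bsn$, where
\begin{equation}
\label{eq:Liu}
\Phi_\bsn=\frac1{(\bsn!)^2}\oint\cdots\oint\left(\int Q_\bsn\right)\prod_{i=1}^{m-1}\frac{(1-z_i)^{n_i}(1-z_i^{-1})^{n_{i+1}}\,\rd z_i}{2\pi\rmi z_i(1-z_i)}
\end{equation}
and $|z_i|=1/2$. Each $u^{(1)}_l$ is integrated over $W(c_0)$, and each $u_l^{(i)}$ with $i\ge2$ by
\[
\frac1{1-z_{i-1}}\int_{W(c_{i-1})}-\frac{z_{i-1}}{1-z_{i-1}}\int_{W(c_{1-i})}.
\]
The $v$-variables are integrated in the same way, with $-W$ in place of $W$.
\end{thm}

We have rotated the ends of the contours of \cite{LO} within the sectors where the cubic exponentials decay. This is allowed because all $s_i>0$.

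We will use the following identity, in which $w=-\lambda\eta+y$:
\begin{equation}
\label{eq:saddle}
-\tfrac13sw^3+\lambda^2\xi w=-\lambda^3\eta\left(\xi-\tfrac13s\eta^2\right)+\lambda^2(\xi-s\eta^2)y+s\eta\lambda y^2-\tfrac13sy^3.
\end{equation}
There is $c>0$ such that, for $y\in W(0)$ and $|\arg\lambda|\le\pi/5$,
\begin{equation}
\label{eq:signs}
\Re y\le-c|y|,\qquad \Re(\lambda y^2)\le-c|\lambda||y|^2,\qquad \Re(y^3)\ge c|y|^3.
\end{equation}
Estimates on left contours carry over to right contours, since $1/F_i(-w)$ is $F_i(w)$ with $a_i$ replaced by $-a_i$.

\begin{lm}
\label{lm:tail}
The function $\Phi$ is entire in $b$. For $\xi\in\RR_+^m$, there is $c>0$ such that, for each $\mu$ and all sufficiently large real $\lambda$, the bound $|(\partial^\mu\Phi_\bsn)(\lambda^2\xi)|\le e^{-c|\bsn|\lambda^3}$ holds for all $\bsn$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:tail}]
If distinct contours are at distance at least $\delta$, Hadamard's inequality bounds the product of the Cauchy determinants by $(C/\delta^2)^{|\bsn|}\bsn!$. The $z$-factors contribute at most $C^{|\bsn|}$. So $|\Phi_\bsn|\le C^{|\bsn|}/\bsn!$ locally uniformly in $b\in\CC^m$, and $\Phi$ is entire.

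For the second claim, take $c_k=\lambda\eta_k$ with fixed increasing $\eta_k>0$ satisfying $\eta_k^2<\min_i\xi_i/s_i$. The derivative inserts a factor bounded by the product of $(1+|w|)^{|\mu|}$ over all variables $w$. By \eqref{eq:saddle} and \eqref{eq:signs}, the absolute integral in each variable is then at most $e^{-c'\lambda^3}$ for large $\lambda$, with $c'>0$ independent of $\mu$.
\end{proof}

\subsection{Reordering the contours}

Changing the order of the contours merges variables, as in \cite[Lemma 3.1]{LO}. We set up notation for the resulting integrals.

For an interval $I=\{i,\ldots,j\}\subset\{1,\ldots,m\}$, put $F_I=\prod_{l\in I}F_l$ and $s_I=\sum_{l\in I}s_l$. Attach to $I$ the vector $\delta_j-\delta_{i-1}$, where $\delta_0,\ldots,\delta_m$ are orthonormal, and let $\langle I,I'\rangle$ be the inner product of two such vectors. It is negative only when $I$ and $I'$ are disjoint and adjacent. In that case it equals $-1$, and the two vectors add up to the vector of $I\cup I'$.

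A \emph{type} $T$ is a finite list of pairs $(I_k,e_k)$ with $e_k=\pm1$. Its integrand is
\begin{equation}
Q_T=\prod_{k<l}(w_k-w_l)^{e_ke_l\langle I_k,I_l\rangle}\prod_kF_{I_k}(w_k)^{e_k}.
\end{equation}
Let $T(\bsn)$ consist of $n_i$ copies each of $(\{i\},+1)$ and $(\{i\},-1)$, listed by increasing $i$. The Cauchy determinant formula gives
\begin{equation}
\label{eq:product}
Q_\bsn=(-1)^{|\bsn|}Q_{T(\bsn)}.
\end{equation}
An \emph{integral of type $T$} is an integral of $Q_T$ over $w_k\in e_kW(c_k)$, with $c_k>0$, in which variables of equal sign with disjoint adjacent intervals lie on different contours. It is entire in $b$.

For $\xi\in\RR_+^m$, define
\[
\xi_I=\sum_{l\in I}\xi_l,\qquad \rho_I=\sqrt{\xi_I/s_I},\qquad \theta_I=\tfrac23s_I\rho_I^3,\qquad \theta(T)=\sum_k\theta_{I_k},
\]
and write $\rho_i,\theta_i$ when $I=\{i\}$. Call $\xi$ \emph{generic} if the $\rho_I$ are distinct and the $\theta_I$ are linearly independent over $\QQ$. The functions $\xi_I^{3/2}$ are linearly independent, since on a general line they have distinct branch points. Hence almost every $\xi$ is generic.

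Let $Z_T^\xi$ be the integral of type $T$ with $c_k=\rho_{I_k}$. For $T=T(\bsn)$, it depends on $\xi$ only through the ordering $\sigma$ of the numbers $\rho_1,\ldots,\rho_m$, and we write
\begin{equation}
J_\bsn^\sigma=\frac{(-1)^{|\bsn|}}{(\bsn!)^2}Z^\xi_{T(\bsn)}.
\end{equation}

\begin{lm}
\label{lm:reorder}
Let $\xi$ be generic. Any integral of type $T$ equals $Z_T^\xi$ plus a finite linear combination, with constant coefficients, of integrals $Z_{T'}^\xi$ in which $T'$ contains an interval with at least two elements.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:reorder}]
After small shifts that cross no pole, we may assume that the initial and final values of the $c_k$ are all distinct. Move the contours one at a time. A pole is crossed only at $w_k=w_l$, where $e_k=e_l$ and $\langle I_k,I_l\rangle=-1$. It is simple, and its residue is $\pm Q_{T'}$, where $T'$ has $(I_k\cup I_l,e_l)$ in place of these two entries. The claim follows by induction on the length of $T$.
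\end{proof}

Let $\cG$ be the ring of entire functions $g(\lambda)$ that satisfy $|g(\lambda)|\le Ce^{C|\lambda|^2}$ on $|\arg\lambda|\le\pi/5$ for some $C$.

\begin{lm}
\label{lm:sector}
\begin{enumerate}[(i)]
\item For generic $\xi$, the function $e^{\theta(T)\lambda^3}(\partial^\mu Z_T^\xi)(\lambda^2\xi)$ belongs to $\cG$.
\item If $g\in\cG$ and $g(\lambda)=O(e^{-c\lambda^3})$ as $\lambda\to+\infty$ for some $c>0$, then $g=0$.
\end{enumerate}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:sector}]
For (i), let $|\lambda|\ge1$ and deform the contours to $e_kW(\lambda\rho_{I_k})$. When $|\arg\lambda|\le\pi/5$, the left contours stay nested, as do the right ones, and the distances between distinct contours stay bounded below. So the rational part of the integrand is polynomially bounded. Now use \eqref{eq:saddle} with $\eta=\rho_{I_k}$, and \eqref{eq:signs}. The quadratic terms in the exponents are $O(|\lambda|^2+|y|^2)$.

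Part (ii) is the classical Phragm\'en--Lindel\"of argument. For large $C'$, the function $h(\zeta)=g(\zeta^{2/5})e^{-C'\zeta^{4/5}}$ is bounded on $\Re\zeta\ge0$ and is $O(e^{-c\zeta^{6/5}})$ on $\RR_+$. For any $M>0$, the function $e^{M\zeta}h(\zeta)$ is of exponential type and bounded on $\rmi\RR\cup\RR_+$. It is therefore bounded in both quadrants, and hence bounded by $\sup_{\rmi\RR}|h|$ in the half-plane. Letting $M\to\infty$ gives $h=0$.
\end{proof}

\subsection{Passing a differential equation to the unmerged terms}
\label{sec:null}

Fix $D_0\ge1$ and a polynomial $P$ in $b$ and variables $Y_\mu$, $\mu\in\{1,\ldots,D_0\}^m$. Write $P[f]$ for its value at $Y_\mu=\partial^\mu f$. Note that every $\mu_i$ is at least $1$.

We call an array $X:\ZZ_{\ge1}^m\to\CC$ \emph{null} if, for every ordering $\sigma$,
\begin{equation}
\label{eq:null}
P\Big[\sum_{\bsn\in\ZZ_{\ge1}^m}X(\bsn)\kappa^\bsn J_\bsn^\sigma\Big]=0
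\end{equation}
as a formal power series in $\kappa=(\kappa_1,\ldots,\kappa_m)$. For $j,k\ge1$, put
\begin{equation}
\mathsf w(j,k)=\oint\frac{(1-z)^j(1-z^{-1})^k\,\rd z}{2\pi\rmi z(1-z)}=\binom{j+k-1}{j-1},\qquad X_0(\bsn)=\prod_{i=1}^{m-1}\mathsf w(n_i,n_{i+1}).
\end{equation}

\begin{prop}
\label{prop:null}
\begin{enumerate}[(i)]
\item If $P[\Phi]=0$, then $X_0$ is null.
\item If \eqref{eq:null} holds for one ordering, then $X$ is null.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:null}]
For (i), note that $\Phi_\bsn$ does not depend on $b_i$ if $n_i=0$. So only $\bsn\in\ZZ^m_{\ge1}$ contribute to $P[\Phi]$. Take a generic $\xi$ with ordering $\sigma$. The two weights attached to each variable in \eqref{eq:Liu} add up to $1$. By Lemma \ref{lm:reorder}, $\Phi_\bsn$ is therefore $X_0(\bsn)J_\bsn^\sigma$ plus a combination of merged integrals $Z^\xi_{T'}$.

Fix $\bsN\in\ZZ^m_{\ge0}$ and put $\omega_*=2\sum_iN_i\theta_i$. By Lemmas \ref{lm:tail} and \ref{lm:sector}(i), for large $M>|\bsN|$,
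\[
P\Big[\sum_{|\bsn|<M}\Phi_\bsn\Big](\lambda^2\xi)=\sum_\omega e^{-\omega\lambda^3}g_\omega(\lambda)=O\big(e^{-(\omega_*+1)\lambda^3}\big),\qquad\lambda\to+\infty.
\]
The middle sum is finite, has $g_\omega\in\cG$, and is obtained by collecting products of integrals according to the sum $\omega$ of their rates $\theta(T)$. Applying Lemma \ref{lm:sector}(ii) in increasing order of $\omega$, we get $g_\omega=0$ for all $\omega\le\omega_*$.

Since the $\theta_I$ are independent over $\QQ$, a product has total rate $\omega_*$ exactly when it contains no merged integral and its indices $\bsn$ add up to $\bsN$. Thus $e^{-\omega_*\lambda^3}g_{\omega_*}$ is the $\kappa^\bsN$ coefficient in \eqref{eq:null} for $X_0$, evaluated at $b=\lambda^2\xi$. This coefficient is entire and vanishes at all generic $\xi$ with ordering $\sigma$. Hence it is zero.

For (ii), suppose that \eqref{eq:null} holds for an ordering $\sigma'$. Apply Lemma \ref{lm:reorder} to each $J^{\sigma'}_\bsn$ in its $\kappa^\bsN$ coefficient, with a generic $\xi$ of ordering $\sigma$. As before, the part of rate $\omega_*$ vanishes. This part is the $\kappa^\bsN$ coefficient for $\sigma$.
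\end{proof}

\section{Reparametrization of the weights}
\label{sec:reparam}

We write $[\gamma^k]$ for the coefficient of $\gamma^k$. The goal of this section is the following.

\begin{prop}
\label{prop:reparam}
Let $X$ be null, let $1\le i\le m$, and let $\varphi$ be a polynomial with $\varphi(0)=0$. Then the array
\begin{equation}
\bsn\mapsto\sum_{k\ge1}X(n_1,\ldots,n_{i-1},k,n_{i+1},\ldots,n_m)\,[\gamma^k]\varphi(\gamma)^{n_i}
\end{equation}
is null.
\end{prop}

We treat a single level in Section \ref{sec:onelevel}, and its coupling to the other levels in Section \ref{sec:coupling}.

\subsection{The thinned Airy determinant}
\label{sec:onelevel}

With $K_\Ai$ the Airy kernel, let
\[
A(\gamma;x)=\det(\rI-\gamma K_\Ai)_{L^2(x,\infty)}=\sum_{n\ge0}\gamma^nA_n(x).
\]

\begin{lm}
\label{lm:Galois}
Let $\varphi$ be a polynomial with $\varphi(0)=0$. Any polynomial identity over $\CC[x]$ among the $A_n$ and their derivatives remains true when each $A_n$ is replaced by $[\gamma^n]A(\varphi(\gamma);x)$.
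\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:Galois}]
By \cite{TW94}, there is a series $q(c;x)=\sum_{k\ge0}c^{2k+1}q_k(x)$ with $q_0=\Ai$ such that
\begin{equation}
\label{eq:PII}
q''=xq+2q^3,\qquad \partial_x^2\log A(c^2;x)=-q^2.
\end{equation}
The $q_k$ and their derivatives decay rapidly at $+\infty$.

\emph{Step 1: the functions $q_k,q_k'$, $k\ge0$, are algebraically independent over $\CC(x)$.}
Let $\mathsf G_k$ be the connected algebraic group of $(2k+1)$-jets of odd, area preserving formal automorphisms of $(\CC^2,0)$. Its Lie algebra is $S_2\oplus S_4\oplus\cdots\oplus S_{2k+2}$ with the truncated Poisson bracket, where $S_j$ is the space of binary forms of degree $j$.

Let $g_k(x)\in\mathsf G_k$ be the jet of the flow of $y''=xy+2y^3$ from $0$ to $x$. Through its action on truncated polynomials, $g_k$ is a fundamental matrix of a linear system over $\CC(x)$. We use the standard facts of Picard--Vessiot theory \cite[Chapter 1]{vdPS}. The Galois group $\mathsf H_k$ of this system is a closed subgroup of $\mathsf G_k$. Its dimension is the transcendence degree of the entries of $g_k$ over $\CC(x)$, and it maps onto $\mathsf H_1$ for $k\ge1$.

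The group $\mathsf H_1$ is the Galois group of the third normal variational equation of $y''=xy+2y^3$ along $y=0$. Casale and Weil \cite[Section 2]{CW} proved that it has dimension $8$, which equals $\dim\mathsf G_1$.

Put $\mathfrak n=S_4\oplus\cdots\oplus S_{2k+2}$. The span of $\{S_4,S_{2j}\}$ is a nonzero submodule of the irreducible $\mathrm{SL}_2$-module $S_{2j+2}$, so $\mathfrak n/[\mathfrak n,\mathfrak n]=S_4$. The subalgebra $\mathfrak n\cap\operatorname{Lie}\mathsf H_k$ maps onto $S_4$, and so it equals the nilpotent algebra $\mathfrak n$. As $\operatorname{Lie}\mathsf H_k$ also maps onto $S_2$, we get $\mathsf H_k=\mathsf G_k$. Thus $g_k(x)$ is a generic point of $\mathsf G_k$ over $\CC(x)$.

The group $\mathsf G_k$ acts transitively on the odd $(2k+1)$-jets of parametrized curves with nonzero velocity, which form an open subset of $\CC^{2k+2}$. Indeed, after a linear map such a curve is $c\mapsto(f_1(c),f_2(f_1(c)))$ with $f_1,f_2$ odd and $f_1'(0)\ne0$. It is then the image of $c\mapsto(c,0)$ under
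\[
(y_1,y_2)\mapsto\big(f_1(y_1),\ y_2/f_1'(y_1)+f_2(f_1(y_1))\big).
\]
The jet of $c\mapsto(q,q')(c;x)$ is the image under $g_k(x)$ of the jet at $x=0$. It is therefore a generic point of $\CC^{2k+2}$, as claimed.

\emph{Step 2: the $A_n$ are polynomials in $x,q_k,q_k'$.}
Put $H=q'^2-xq^2-q^4$ and $E=q'^2+xq^2+q^4$. From \eqref{eq:PII},
\[
\partial_x\log A(c^2;x)=H=\tfrac23(xH-qq')'+E,\qquad \partial_cE=2(q'\partial_cq)'.
\]
Differentiating in $c$ and integrating from $x=+\infty$, we obtain an action formula of the kind studied in \cite{IP}:
\begin{equation}
\label{eq:action}
\log A(c^2;x)=\tfrac23(xH-qq')+2\int_0^cq'\,\partial_cq\,\rd c.
\end{equation}

\emph{Step 3.} Suppose that $\varphi'(0)\ne0$, and choose an odd series $\psi$ with $\psi(c)^2=\varphi(c^2)$. By Step 1, there is a $\CC[x]$-algebra endomorphism of $\CC[x,q_k,q_k':k\ge0]$ that sends the coefficients of $q(c;x)$ and $q'(c;x)$ to those of $q(\psi(c);x)$ and $q'(\psi(c);x)$. It commutes with $\partial_x$, because both series solve the Painlev\'e equation. By \eqref{eq:action} and a change of variable in the integral, it sends $A(c^2;x)$ to $A(\varphi(c^2);x)$.

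This proves the lemma when $\varphi'(0)\ne0$. The remaining case follows by continuity in the coefficients of $\varphi$.
\end{proof}

Now fix a level $i$, and put $x_i=s_i^{-1/3}(b_i+a_i^2/s_i)$. For $U,V\in\CC^n$, let $p_k=\sum_l(u_l^k-v_l^k)$, so that $p_0=0$. For $f\in\CC[p_1,p_2,\ldots]$, define
\[
\langle f\rangle_n=\frac1{(n!)^2}\int_{W(1)^n\times(-W(1))^n}f\cdot\rC(V;U)\rC(U;V)\prod_{l=1}^n\frac{F_i(u_l)}{F_i(v_l)}.
\]
The usual contour expansion of the Airy determinant (see \cite[Section 2.1]{LO}) and an affine change of variables give $\langle1\rangle_n=A_n(x_i)$.

\begin{lm}
\label{lm:loop}
For each $f$, there is a differential operator $L_f\in\CC[b_i,\partial_{b_i}]$, independent of $n$, such that $\langle f\rangle_n=L_fA_n(x_i)$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:loop}]
We use the standard loop equations. Multiply the integrand by $w^{k+1}$, differentiate in $w$, and sum over all $2n$ variables $w$. The resulting integral is zero. For $k\ge-1$, this reads
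\[
s_i\langle p_{k+3}f\rangle_n=\Big\langle\Big(2a_ip_{k+2}+b_ip_{k+1}+\sum_{j=0}^kp_jp_{k-j}\Big)f+\sum_{j\ge1}jp_{j+k}\frac{\partial f}{\partial p_j}\Big\rangle_n.
\]
Give $p_j$ weight $j$. The identity lowers the weight of any monomial containing some $p_j$ with $j\ge2$, and its coefficients do not involve $n$. We are reduced to $\langle p_1^k\rangle_n=\partial_{b_i}^kA_n(x_i)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reparam}}
\label{sec:coupling}

We keep level $i$ near the origin and send the other levels to infinity. Choose distinct $\rho_j>0$ for $j\ne i$. Let $\sigma$ be the ordering in which $\rho_i$ is smallest and the others are in their given order. Fix $b_i\in\RR$, and define $b(\lambda)$ by
\begin{equation}
\label{eq:ray}
b_j=s_j\rho_j^2\lambda^2-a_j^2/s_j,\qquad j\ne i.
\end{equation}
Put $\theta_j=\frac23s_j\rho_j^3$ and $\epsilon=\lambda^{-1/2}$. Write $\bsn=(\bsn',n_i)$, where $\bsn'=(n_j)_{j\ne i}$.

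Let $\cG_1$ be the set of $g\in\cG$ for which there is a formal Laurent series $\sum_kg_k\epsilon^k$ with
\begin{equation}
\label{eq:Gevrey}
\Big|g(\lambda)-\sum_{k<M}g_k\epsilon^k\Big|\le(CM^{1/6}\epsilon)^M
\end{equation}
for all integers $M\ge1$ and real $\lambda\ge\lambda_0$, where $C$ and $\lambda_0$ depend on $g$. Such Gevrey expansions may be added and multiplied, so $\cG_1$ is a ring.

As in Watson's theorem, an element of $\cG_1$ is determined by its series. Indeed, if the series is zero, then $M=\lfloor(2C\epsilon)^{-6}\rfloor$ gives $g=O(e^{-c\lambda^3})$, and Lemma \ref{lm:sector}(ii) applies.

\begin{lm}
\label{lm:Gevrey}
The function $g(\lambda)=\exp\big(2\lambda^3\sum_{j\ne i}n_j\theta_j\big)(\partial^\mu J_\bsn^\sigma)(b(\lambda))$ belongs to $\cG_1$. Its coefficients have the form $g_k=L_kA_{n_i}(x_i)$, where $L_k\in\CC[b_i,\partial_{b_i}]$ does not depend on $n_i$.
\end{lm}

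\begin{proof}[Proof of Lemma \ref{lm:Gevrey}]
For large $|\lambda|$, put level $i$ on $\pm W(1)$ and level $j\ne i$ on $a_j/s_j\pm W(\lambda\rho_j)$. These contours have the ordering $\sigma$, and $g\in\cG$ follows as in Lemma \ref{lm:sector}(i).

Now let $\lambda$ be real. For a variable $w'$ of level $j\ne i$ and sign $e'$, substitute
\begin{equation}
\label{eq:subst}
w'=a_j/s_j+e'(-\lambda\rho_j+\epsilon t),\qquad t\in W(0).
\end{equation}
Then
\[
F_j(w')^{e'}=F_j(a_j/s_j)^{e'}\exp\left(-\theta_j\lambda^3+s_j\rho_jt^2-\tfrac13s_j\epsilon^3t^3\right).
\]
The first factors cancel, since each level has equally many variables of each sign. For the same reason, the interaction in \eqref{eq:product} between a variable $w'$ of level $i\pm1$ and the variables $w_l$ of level $i$ is
\begin{equation}
\label{eq:cross}
\prod_l(1-w_l/w')^{-e_le'}=\exp\Big(e'\sum_{k\ge1}\frac{p_k}{k\,w'^k}\Big),
\end{equation}
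where the equality holds as a series in $1/w'$. Consequently
\[
g=\epsilon^{k_0}\int\Omega(t,w)\Psi(\epsilon;t,w),
\]
where $t$ collects the new variables, $w$ collects those of level $i$, and the integer $k_0$ does not depend on $n_i$. Here $\Omega$ is $\exp(\sum s_j\rho_jt^2)$ times the integrand of $\langle1\rangle_{n_i}$, so that $|\Omega|\le Ce^{-c|t|^2-c|w|^3}$. The function $\Psi$ is a product of $\exp(-\frac13\epsilon^3\sum s_jt^3)$, a polynomial, and integer powers of normalized differences of variables. Each normalized difference is a nonzero constant plus $O(|\epsilon|^2+|\epsilon|^2|w|+|\epsilon|^3|t|)$.

Put $\Lambda=1+|t|^{1/3}+|w|^{1/2}$, and take $\eta>0$ small. On the complex disc $|\epsilon|\le\eta/\Lambda$, the function $\Psi$ is holomorphic and
\[
|\Psi|\le C\Lambda^Ce^{C\eta^3|t|^2}.
\]
The same bound holds for all small real $\epsilon>0$, uniformly in $t$ and $w$, by \eqref{eq:signs} and the separation of the contours.

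The Taylor remainder of $\Psi$ of order $M$ at such a real $\epsilon$ is therefore at most $(C'\epsilon\Lambda)^M\Lambda^Ce^{C\eta^3|t|^2}$, where $C'$ depends on $\eta$. For $\epsilon\le\eta/(2\Lambda)$, this follows from Cauchy's estimates. For larger $\epsilon$, bound $\Psi$ and its Taylor polynomial separately. Since $|t|^2+|w|^3\ge c\Lambda^6-C$, integration against $|\Omega|$ gives \eqref{eq:Gevrey}.

Finally, by \eqref{eq:cross}, each Taylor coefficient of $\Psi$ is a polynomial in $t$ and $p_1,p_2,\ldots$ that does not depend on $n_i$ or $b_i$. Integrating out $t$ and applying Lemma \ref{lm:loop} gives the form of $g_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reparam}]
Take the $\kappa^\bsN$ coefficient of \eqref{eq:null} at $b(\lambda)$, and multiply it by $\exp(2\lambda^3\sum_{j\ne i}N_j\theta_j)$. By Lemma \ref{lm:Gevrey}, each coefficient of its expansion in $\epsilon$ is a polynomial over $\CC[x_i]$ in the $A_k(x_i)$ and their derivatives. These polynomials vanish for all real $x_i$. By Lemma \ref{lm:Galois}, they still vanish after the substitution $A_k\mapsto\sum_{l\le k}([\gamma^k]\varphi^l)A_l$.

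The operators in Lemma \ref{lm:Gevrey} do not depend on $n_i$. So the substituted polynomials are the expansion coefficients of the expression obtained by
\[
J^\sigma_{(\bsn',k)}\mapsto\sum_{l\le k}([\gamma^k]\varphi^l)J^\sigma_{(\bsn',l)}.
\]
That expression lies in $\cG_1$ and has zero series, so it vanishes. As $b_i$ and the $\rho_j$ vary, the points $b(\lambda)$ fill an open subset of $\RR^m$. Applying this with $\zeta\varphi$ in place of $\varphi$, we get, for all $\zeta\in\CC$,
\[
P\Big[\sum_{\bsn',l}\kappa'^{\bsn'}\zeta^l\Big(\sum_kX(\bsn',k)\,\kappa_i^k\,[\gamma^k]\varphi^l\Big)J^\sigma_{(\bsn',l)}\Big]=0,
\]
where $\kappa'=(\kappa_j)_{j\ne i}$. Each coefficient in $\kappa$ is a polynomial in $\zeta$, so this is an identity of formal series in $(\kappa,\zeta)$. Each coefficient in $(\kappa',\zeta)$ is a polynomial in $\kappa_i$, so we may set $\kappa_i=1$. This is \eqref{eq:null} for the new array and the ordering $\sigma$. Proposition \ref{prop:null}(ii) completes the proof.
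\end{proof}

\section{Proofs of the main theorems}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:PDE}}
\label{sec:proofPDE}

Transforming $X_0$ as in Proposition \ref{prop:reparam} at every level gives the arrays
\begin{equation}
X_\varphi(\bsn)=\sum_{j_1,\ldots,j_m\ge1}\ \prod_{i=1}^{m-1}\mathsf w(j_i,j_{i+1})\prod_{i=1}^m[\gamma^{j_i}]\varphi_i^{n_i},
\end{equation}
where $\varphi_1,\ldots,\varphi_m$ are polynomials vanishing at $0$. The next lemma is where the values of the $z$-integrals enter. We use only that $\mathsf w(j,k)$ is a polynomial in $k$ of degree exactly $j-1$.

\begin{lm}
\label{lm:open}
For every $D\ge1$, the restrictions of the arrays $X_\varphi$ to $\{1,\ldots,D\}^m$ contain a nonempty open subset of $\CC^{D^m}$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:open}]
Put $v_\emptyset=1$. For $1\le i\le m-1$, $\nu\in\{1,\ldots,D\}^{i-1}$ and $1\le n\le D$, define the polynomials
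\[
v_{\nu,n}(k)=\sum_{j\ge1}v_\nu(j)\,([\gamma^j]\varphi_i^n)\,\mathsf w(j,k).
\]
We choose $\varphi_1,\ldots,\varphi_{m-1}$ in turn so that these are linearly independent at each stage. Suppose that the $v_\nu$ are independent and of degree at most $B$. Set
\[
E=DB+1,\qquad M=DE,\qquad\varphi_i=\gamma^M(1+\gamma)^B.
\]
The coefficients of $\varphi_i^n$ are nonzero exactly on $\Sigma_n=\{nM,\ldots,nM+nB\}$, and these sets are disjoint for $1\le n\le D$. If $\sum c_{\nu,n}v_{\nu,n}=0$, then the independence of the $\mathsf w(j,\cdot)$ shows that $\sum_\nu c_{\nu,n}v_\nu$ vanishes on $\Sigma_n$. Since $|\Sigma_n|>B$, all $c_{\nu,n}$ are zero.

Now let $B,E,M$ be the numbers used at the stage $i=m-1$. Let $\mathcal V$ be the span of the resulting $v_\nu$, $\nu\in\{1,\ldots,D\}^{m-1}$. Every nonzero $v\in\mathcal V$ satisfies $\deg v+1\in\bigcup_n\Sigma_n$.

We have $X_\varphi(\nu,n)=\sum_kv_\nu(k)[\gamma^k]\varphi_m^n$. Its derivative with respect to $\varphi_m$ in the direction $\gamma^l$, $l\ge1$, is $n\big(\varphi_m(\mathsf S)^{n-1}v_\nu\big)(l)$, where $\mathsf Sv(k)=v(k+1)$. We claim that the differential is onto at $\varphi_m=\gamma(\gamma-1)^E$. Otherwise
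\[
\sum_{n=1}^D\varphi_m(\mathsf S)^{n-1}y_n=0
\]
for some $y_n\in\mathcal V$, not all zero. If $y_n\ne0$, then $\deg y_n\ge M-1\ge E(n-1)$, so the $n$-th term has degree exactly $\deg y_n-E(n-1)$. Modulo $M$, this degree lies in $\{0,\ldots,DB\}-1-E(n-1)$. These $D$ sets of residues are disjoint, so the nonzero terms have distinct degrees, a contradiction.

Finitely many directions $\gamma^l$ already give surjectivity, and the lemma follows.
\end{proof}

\begin{lm}
\label{lm:span}
For any $\sigma$ and $D$, the determinant of $(\partial^\mu J_\bsn^\sigma)_{\mu,\bsn\in\{1,\ldots,D\}^m}$ is not identically zero.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:span}]
Use \eqref{eq:ray} and \eqref{eq:subst} at all $m$ levels, with $\rho_1,\ldots,\rho_m$ in the order $\sigma$. The derivative $\partial_{b_j}$ inserts the factor $-2n_j\rho_j\lambda+O(\epsilon|t|)$. By dominated convergence, as $\lambda\to+\infty$,
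\[
\partial^\mu J_\bsn^\sigma=C_\bsn\,\epsilon^{k(\bsn)}e^{-2\lambda^3\sum_jn_j\theta_j}\prod_{j=1}^m(-2n_j\rho_j\lambda)^{\mu_j}\,(1+o(1)),
\]
where $k(\bsn)$ is an integer. The constant $C_\bsn$ is a nonzero multiple of the product over $j$ of the Gaussian integrals
\[
\int_{(\rmi\RR)^{n_j}}\prod_{k<l}(t_k-t_l)^2\prod_ke^{s_j\rho_jt_k^2}\,\rd t_k,
\]
so it is nonzero. After rescaling rows and columns, the matrix converges to $(\prod_jn_j^{\mu_j})$. This is a tensor product of invertible Vandermonde matrices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PDE}]
Suppose that $\Phi$ satisfies an algebraic differential equation on an open set, and hence everywhere. The meromorphic functions that are differentially algebraic over $\CC(b)$ form a differential field \cite[Chapter II, Section 8]{Kolchin}. So $\partial_{b_1}\cdots\partial_{b_m}\Phi$ also satisfies such an equation. In other words, $P[\Phi]=0$ for some nonzero $P$ as in Section \ref{sec:null}.

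By Propositions \ref{prop:null} and \ref{prop:reparam}, all arrays $X_\varphi$ are null. The $\kappa^\bsN$ coefficient of \eqref{eq:null} is a polynomial in finitely many entries of $X$. By Lemma \ref{lm:open}, it vanishes identically. Thus every array is null.

Take $X$ supported on $\{1,\ldots,D_0\}^m$ and set all $\kappa_i=1$. By Lemma \ref{lm:span}, for $b$ in a nonempty open set, the vector $(\sum_\bsn X(\bsn)\partial^\mu J_\bsn^\sigma(b))_\mu$ takes all values as $X$ varies. Hence $P=0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:size} and \ref{thm:finite}}

We return to the variables $\beta$. By Theorem \ref{thm:PDE}, each nonzero polynomial over $\QQ$ in the derivatives of $\Phi$ is a nonzero real analytic function. There are countably many such polynomials. So for almost every $\beta^0$, the numbers $\partial^\mu\Phi(\beta^0)$ are algebraically independent over $\QQ$. At such a point $\Phi(\beta^0)\ne0$ and
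\begin{equation}
\label{eq:full}
t_\Phi(d)=\binom{d+m}{m}\ge\frac{d^m}{m!}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Lemma \ref{lm:count} and \eqref{eq:full} give $d^m/m!\le(m+2)\,r(d)^2d^2$. This is the lower bound.

For the upper bound, we combine the encoding of path sums by determinants \cite{Valiant} with the splitting of exponents in \cite{PaSt}. Let $\Pi$ be the Taylor polynomial, $\ell=\lceil\sqrt{d+1}\,\rceil$, and $\beta'=(\beta_3,\ldots,\beta_m)$. Writing exponents in base $\ell$, we find polynomials $\Pi_{uv}$ such that
\[
1-\Pi(\beta)=\sum_{u,v\in\{0,\ldots,\ell-1\}^{m-2}}\beta'^{\,u}\,\Pi_{uv}(\beta_1,\beta_2)\,\beta'^{\,\ell v}.
\]
Choose $\psi,\psi_1\in C_c^\infty(\RR)$ with $\psi=1$ near every $\beta_i^0$, and $\psi_1=1$ on the support of $\psi$.

For each $u$, take a directed path whose vertices are labeled $\beta_3,\ldots,\beta_m,\beta_1$. For each $v$, take one labeled $\beta_2,\beta_3,\ldots,\beta_m$. There are $r=2(m-1)\ell^{m-2}$ vertices in all. Let $h_j$ be the label of vertex $j$. Put $\omega_j=\psi_1$ if the label is $\beta_1$ or $\beta_2$. If the label is $\beta_i$ with $i\ge3$, put $\omega_j(x)=-(\psi(x)x^{u_i})'$ on the $u$-path and $\omega_j(x)=-(\psi(x)x^{\ell v_i})'$ on the $v$-path. Define
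\[
K_0(j,x;k,y)=\begin{dcases}
\psi_1(x)\omega_k(y),&\text{if $j\to k$ is an edge of a path},\\
\partial_x\partial_y\big[\psi(x)\psi(y)\Pi_{uv}(x,y)\big],&\text{if $j$ ends the $u$-path and $k$ starts the $v$-path},\\
0,&\text{otherwise}.
\end{dcases}
\]
Let $f(j,\cdot)=\psi_1$ at the last vertices of the $v$-paths, and $g(j,\cdot)=\omega_j$ at the first vertices of the $u$-paths, both being zero elsewhere.

The kernel $K=K_0+f\otimes g$ is regular, and $K_0$ is strictly block triangular. Hence, near $\beta^0$,
\[
\det(\rI-\chi K\chi)=1-\sum_{n\ge0}\int g\cdot\chi(K_0\chi)^nf=1-\sum_{u,v}\beta'^{\,u}\,\Pi_{uv}(\beta_1,\beta_2)\,\beta'^{\,\ell v}=\Pi(\beta).
\]

When $m=2$, there is a single pair $(u,v)$, and $\Pi_{uv}$ need not be a polynomial. Taking $\Pi_{uv}=1-\Phi$, and $\psi=1$ on a large interval, gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
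Suppose that $\Phi$ is such an expression. Shrink the open set so that each determinant in it vanishes either identically or nowhere, and choose $\beta^0$ there satisfying \eqref{eq:full}. Let $k=1$ in case (i) and $k=2$ in case (ii).

By Lemma \ref{lm:count}, each determinant satisfies $t_G(d)=O(d^k)$, and so do the coordinates and constants. This bound is preserved by sums, products and derivatives. It is also preserved by composition with a function of one variable, which adds at most $d+1$ numbers. Hence $t_\Phi(d)=O(d^k)$. This contradicts \eqref{eq:full}, because $m>k$.
\end{proof}

\end{document}
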